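# Minimax Derivative Estimation for Sums of Rapid Oscillations via Local Chirp Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study derivative estimation when the regression function is a sum of a fixed number of oscillations with unknown Hölder amplitudes and phases. The frequencies may drift, cross or coincide, and only an upper bound on them is supplied. This bound may be any fixed proper fraction of the Nyquist frequency for equispaced design, and any fixed power of the sample size for uniform random design.

For two or more components, Gaussian errors, and a growth condition on the Hölder constant of the phases, we determine up to constant factors the pointwise minimax risk of every derivative of order below the smoothness. The rate is the same at the boundary as in the interior. It is attained by local least squares with polynomial-phase sinusoids. When the optimal window holds polynomially many periods, a data-driven window attains the same rate, and under equispaced design every linear estimator loses a power of the sample size. The main tool is an inequality for sums of polynomial-phase sinusoids whose constant does not depend on the phases.

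**Keywords:** nonparametric derivative estimation, chirp, boundary effect, minimax rate, Turán-type inequality

## 1. Introduction

Derivatives are often wanted for curves that oscillate, such as records of vibration, breathing or gait. These curves are hard to differentiate from noisy data. A long window flattens the peaks and valleys of the derivative, and a short one leaves the noise in place. Wang and Lin (2015) reduced the flattening by regressing symmetric difference quotients on the squared lag. They identified three difficulties: bias under strong oscillation, variance at the boundary, and the choice of the window. This raises the question of how accurately any method can differentiate a rapidly oscillating function, up to the boundary.

Three lines of work bear on this question. The first uses local polynomials or difference sequences (Charnigo et al., 2011; De Brabanter et al., 2013; Wang and Lin, 2015; Dai et al., 2016). Its benchmark is the rate of Stone (1980), which concerns a fixed smoothness class and does not describe frequencies that grow with the sample size.

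The second line treats unknown but constant frequencies. Goldenshluger and Nemirovski (1997) showed that sums of amplitude-modulated sinusoids can be denoised at a logarithmic cost, with no separation between the frequencies. Juditsky and Nemirovski (2009) and Ostrovskii (2024) developed this theory further. It rests on shift-invariant subspaces, and that structure is lost when the frequencies drift.

The third line treats drifting frequencies, or chirps. Katkovnik (1998) fitted local polynomial phases. The closest result to ours is that of Candès (2002), who came within a logarithm of the minimax integrated risk for one chirp with smoothness between two and three. For several components, the guarantees known to us assume separated frequencies (Daubechies et al., 2011; Chen et al., 2014), or separated chirp rates where the frequencies cross (Chui et al., 2021).

We show that derivative estimation needs no separation. For a fixed number of components, at least two, and under the smoothness and sampling conditions of Section 2, we find the pointwise minimax rate under Gaussian errors, including its logarithmic factor. The rate holds at every point of the closed interval. The obstacle is that large components can almost cancel, so a good fit says little about any one of them. We prove that a good fit still controls their sum and its derivatives at every point of the window. To our knowledge, both this inequality and the minimax result are new.

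Section 2 gives the model and the estimator. Section 3 states the inequality and the minimax rate, and then treats the boundary and the window choice. Section 4 compares the rate with that of linear estimators, and Section 5 discusses limitations. The proofs are in Appendices A–E.

## 2. Motivation and Estimation Methodology

We first explain why polynomial bias correction restricts the window, and then change the local model.

### 2.1 Motivation

We observe

$$Y_j=m(x_j)+\epsilon_j,\qquad 1\le j\le n, \tag{1}$$

and wish to estimate $m^{(r)}(x)$ for an integer $r\ge0$ and a point $x\in[0,1]$. The errors are independent of each other and of the design. They satisfy $Ee^{t\epsilon_j}\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma>0$ fixed. Let $\Omega\ge1$ be a given frequency bound. We consider two designs.

- **(E)** $x_j=j/n$, and $\Omega\le\kappa n$ for a fixed $\kappa<\pi$.
- **(R)** The $x_j$ are independent and uniform on $[0,1]$, and $\Omega\le n^{\kappa}$ for a fixed $\kappa<\infty$.

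Take $m(t)=\cos(\omega t+\theta)$ under (E). The symmetric difference quotient at lag $k$ has mean

$$E\,\frac{Y_{j+k}-Y_{j-k}}{2k/n}=m'(x_j)\,\frac{\sin(\omega k/n)}{\omega k/n}.$$

A polynomial of fixed degree in $k$ can follow the last factor only while $\omega k/n$ stays bounded. The window then holds $O(n/\omega)$ observations. However, the amplitude and phase of an oscillation may remain nearly polynomial over many periods. We therefore apply Taylor expansion to them.

For $\gamma>0$, let $\underline\gamma$ be the largest integer strictly below $\gamma$. Let $[g]_\gamma$ be the Hölder constant of $g^{(\underline\gamma)}$ with exponent $\gamma-\underline\gamma$. The class $\mathcal M=\mathcal M(s,\alpha,\beta,\lambda,\Omega)$ consists of the functions

$$m=\sum_{l=1}^s a_l\cos\phi_l,\qquad \|a_l\|_\infty\le1,\quad [a_l]_\alpha\le1,\quad \|\phi_l'\|_\infty\le\Omega,\quad[\phi_l]_\beta\le\lambda, \tag{2}$$

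with real $a_l$ and $\phi_l$. We assume that

$$\alpha>r,\qquad \beta>\max(r,1),\qquad 0\le\lambda\le\min(\Omega,n^{\beta_0})\ \text{ for a fixed }\beta_0<\beta. \tag{3}$$

Under (E), taking $\beta_0\in(1,\beta)$ reduces the last condition to $\lambda\le\Omega$ for large $n$.

The case $\lambda=0$ gives unknown polynomial phases. The case $\lambda=\Omega$ gives phases equal to $\Omega$ times a smooth function, as in Doppler-type curves. A constant phase gives a smooth trend. Amplitudes may vanish, and no relation between the components is imposed.

### 2.2 Estimation Methodology

Fix a degree $d\ge1$. For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the set of real polynomials $P$ of degree at most $d$ with $P(0)=0$ and $\max_{[0,1]}|P'|\le\Lambda$. Let $\mathcal E_s(\Lambda)$ be the set of *chirp sums*

$$f(u)=\sum_{l=1}^s p_l(u)e^{iP_l(u)},\qquad 0\le u\le1,$$

where $P_l\in\mathcal P(\Lambda)$ and the $p_l$ are arbitrary complex polynomials of degree at most $d$.

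For each $h\in(0,1]$, fix a window $I_h=[z,z+h]\subset[0,1]$ containing $x$. One choice is $z=x(1-h)$. Put

$$u=(t-z)/h,\qquad W_h=\Omega+1/h.$$

Let $\mathcal G_h$ consist of the functions $g(t)=\operatorname{Re}f(u)$, where $f\in\mathcal E_s(1+\Omega h)$ and all coefficients of the phases lie in $n^{-1}\mathbb Z$. The *local chirp regression* estimator is

$$\hat g_h\in\arg\min_{g\in\mathcal G_h}\sum_{x_j\in I_h}\{Y_j-g(x_j)\}^2,\qquad \hat m_h^{(r)}(x)=\hat g_h^{(r)}(x). \tag{4}$$

Ties are broken by any fixed measurable rule. For given phases, (4) is a linear regression on the covariates $u^k\cos P_l(u)$ and $u^k\sin P_l(u)$. For fixed $s$ and $d$, the number of such regressions is polynomial in $n$.

In statements about mean square error, the estimate is truncated to $[-n\Omega^r,n\Omega^r]$.

## 3. Properties of the Derivative Estimator

The constants $c,C>0$ and the meaning of "large $n$" may depend on the fixed quantities $s,d,r,\sigma,\kappa,\alpha,\beta,\beta_0$, and on $\eta$ where it appears. They never depend on $n,x,h,\Omega,\lambda$ or $m$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[0,1]$, and $\|g\|_*=\|g\|_\infty+\|g'\|_\infty$.

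### 3.1 An Inequality for Chirp Sums

Least squares controls an average error. The first theorem converts that control into a bound at each point.

**Theorem 1 (Uniform Inequality for Chirp Sums)** *Let $\Lambda\ge1$ and $f\in\mathcal E_s(\Lambda)$. There are a subset $S\subset\{1,\dots,s\}$ and smooth functions $g_l$ such that*

$$f=\sum_{l\in S}g_le^{iP_l},\qquad \sum_{l\in S}\|g_l\|_*\le C(s,d)\,\|f\|_2. \tag{5}$$

*Moreover, for every integer $r\ge0$,*

$$\|f^{(r)}\|_\infty\le C(s,d,r)\,\Lambda^r\,\|f\|_2. \tag{6}$$

For $r=0$, the bound is free of $\Lambda$. A chirp sum therefore cannot concentrate near a point, whatever its frequencies. For linear phases, inequalities of this kind belong to the theory of Turán's lemma (Nazarov, 1993; Erdélyi, 2017). For bounded $\Lambda$, they are of the type known for analytic families (Roytwarf and Yomdin, 1997). Theorem 1 is uniform over unbounded nonlinear phases.

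### 3.2 Error Bounds and the Minimax Rate

Measure the local approximation error by

$$B(h)=\inf_{g\in\mathcal G_h}\Big\{\sup_{I_h}|m-g|+W_h^{-r}\,|m^{(r)}(x)-g^{(r)}(x)|\Big\}.$$

**Theorem 2 (Pointwise Error Bound)** *Assume model (1) with design (E) or (R), and let $m$ be any function that is $r$ times differentiable at $x$. There is $C_0=C_0(s,d,r)$ such that, for large $n$, every $h\in[(\log n)^2/n,\,1]$ and every $y\ge0$,*

$$|\hat m_h^{(r)}(x)-m^{(r)}(x)|\le C_0W_h^r\left\{B(h)+\sigma\sqrt{\frac{\log(2+\Omega h)+y}{nh}}\right\}$$

*with probability at least $1-e^{-y}-n^{-4}$.*

Put $b(h)=h^\alpha+\lambda h^\beta$, and define $h_*$ and $\rho_n$ by

$$b(h_*)=\sigma\sqrt{\frac{\log(2+\Omega h_*)}{nh_*}},\qquad \rho_n=W_{h_*}^r\,b(h_*). \tag{7}$$

The left side of the first equation increases with $h_*$ and the right side decreases, so the solution is unique.

**Theorem 3 (Minimax Rate)** *Assume model (1) with $N(0,\sigma^2)$ errors and design (E) or (R). Let $s\ge2$ and let (3) hold. For large $n$ and every $x\in[0,1]$,*

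$$c\rho_n\le\inf_T\sup_{m\in\mathcal M}\big[E\{T-m^{(r)}(x)\}^2\big]^{1/2}\le C\rho_n,$$

*where the infimum is over all estimators. The upper bound is attained by (4) with $h=h_*$ and $d\ge\max(\alpha,\beta)$. That bound also holds for $s=1$ and for the sub-Gaussian errors of Section 2.1.*

For bounded $\Omega$ and $\alpha=\beta$, this is Stone's rate $n^{-(\alpha-r)/(2\alpha+1)}$. The next corollary covers windows that hold many periods.

**Corollary 4** *Under the assumptions of Theorem 3, suppose that $\Omega h_*\ge n^\eta$ for a fixed $\eta>0$. Then the minimax root mean square error is of order*

$$\Omega^r\left\{\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+\lambda^{\frac1{2\beta+1}}\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}\right\}.$$

The largest $r$th derivative in $\mathcal M$ has order $\Omega^r$, so the expression in braces is a relative error. For polynomial phases it depends neither on the frequency nor on $r$. Up to the logarithm, it is then the rate for estimating a non-oscillating mean function. The same window $h_*$ serves the mean and all the derivatives covered by (3).

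### 3.3 Behavior at the Boundaries and at the Nyquist Frequency

Theorem 3 includes $x=0$ and $x=1$, so the boundary changes the minimax risk by at most a constant factor. The position of $x$ within the window is also unrestricted. For $x\ge h_*$, the window $[x-h_*,x]$ attains the minimax rate using only past observations. It matters that the phases are real: the damped function $e^{-\Lambda u}$ violates (6) by a factor of order $\sqrt\Lambda$.

The condition $\kappa<\pi$ in (E) cannot be relaxed to $\kappa=\pi$. If $\Omega=\pi n$, the functions $\pm\sin(\pi nt)$ belong to $\mathcal M$ and vanish on the design. Their first derivatives at a design point differ by $2\Omega$, so the relative error cannot tend to zero. Under (R), Theorem 3 continues to hold at frequencies far above $\pi n$.

### 3.4 The Choice of h

We choose the window by the method of Lepski (1990). Let $H$ be the set of numbers $2^{-k}$ in $[(\log n)^2/n,\,1]$, and put

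$$V(h)=\sigma\sqrt{\frac{\log n}{nh}},\qquad \tau(h)=2C_0\sqrt{\kappa+6}\;W_h^r\,V(h).$$

Let $\hat h$ be the largest $h\in H$ such that

$$|\hat m_h^{(r)}(x)-\hat m_{h'}^{(r)}(x)|\le2\tau(h')\qquad\text{for all }h'\in H\text{ with }h'\le h.$$

This rule does not use $\alpha$, $\beta$ or $\lambda$. Define $\tilde h$ by $b(\tilde h)=V(\tilde h)$, and put $\tilde\rho_n=W_{\tilde h}^rV(\tilde h)$.

**Theorem 5 (Adaptation)** *Assume model (1) with design (E) or (R), and let $n$ be large.*

*(i) Let $m$ be $r$ times differentiable at $x$. Suppose that $\bar h\in H$ satisfies $B(h)\le V(h)$ for all $h\in H$ with $h\le\bar h$. Then $|\hat m_{\hat h}^{(r)}(x)-m^{(r)}(x)|\le3\tau(\bar h)$ with probability at least $1-n^{-3}$.*

*(ii) If (3) holds and $\alpha,\beta\le d$, the root mean square error of $\hat m_{\hat h}^{(r)}(x)$ over $\mathcal M$ is at most $C\tilde\rho_n$. If also $\Omega h_*\ge n^\eta$ for a fixed $\eta>0$, it is at most $C\rho_n$.*

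In the setting of Corollary 4, unknown smoothness therefore costs only a constant factor. Part (i) depends only on the behavior of $m$ near $x$, so it also applies to curves whose regularity varies along the interval.

## 4. Comparison with Linear Estimators

With deterministic tuning parameters, difference-based least squares estimators, local polynomials and smoothing splines are linear in the responses. The following bound applies to all of them, whatever their order and window.

**Theorem 6 (Lower Bound for Linear Estimators)** *Assume model (1) with $N(0,\sigma^2)$ errors and design (E), and let (3) hold. Every estimator $T=w_0+\sum_jw_jY_j$ with deterministic weights satisfies*

$$\sup_{m\in\mathcal M}\big[E\{T-m^{(r)}(x)\}^2\big]^{1/2}\ge\frac{\Omega^r}{\sqrt{2r+1}\,\big(1+\sigma^{-1}\sqrt{\pi n/\Omega}\big)}.$$

When $\Omega h_*\ge1$, the ratio of this bound to $\rho_n$ has order $\{\Omega h_*/\log(2+\Omega h_*)\}^{1/2}$. In the setting of Corollary 4, the ratio grows at least as a power of $n$. Table 1 shows the rates for five derivatives, the smoothness assumed by Wang and Lin (2015) for the first derivative.

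| $\Omega$ | $\lambda$ | Window $h_*$ | Minimax relative error | Lower bound for linear estimators |
|---|---|---|---|---|
| $n^{1/2}$ | $n^{1/2}$ | $n^{-2/11}$ | $n^{-9/22}$ | $n^{-1/4}$ |
| $n$ | $n$ | $n^{-3/11}$ | $n^{-4/11}$ | $1$ |
| $n$ | $0$ | $n^{-1/11}$ | $n^{-5/11}$ | $1$ |

Table 1: Orders of the root mean square error divided by $\Omega$, for $r=1$, $\alpha=\beta=5$, $s\ge2$ and design (E). Logarithms are omitted.

## 5. Discussion

For the class (2), the useful window is set by the smoothness of the amplitudes and phases, and it can span many periods. Crossings, cancellations and the boundary do not prevent its use. The individual components need not be identifiable, because only their sum is estimated.

The results concern rates and have several limitations. The estimator takes $\Omega$, $s$ and $d$ as inputs, and the window rule also uses $\sigma$ and $C_0$. Adaptation to $\Omega$ is not proved. The proof of Theorem 1 gives constants that grow very quickly with $s$ and $d$, and the search in (4) has an exponent proportional to $sd$. A practical version would need better constants and a faster search. Finally, for $s=1$ our lower bound applies only when $h_*^\alpha\ge\lambda h_*^\beta$.

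## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $s$, $d$ and $r$.

**Step 1: a differential equation with leading coefficient one.** We use an ascending chain argument, a device employed for trajectories of polynomial vector fields by Novikov and Yakovenko (1999).

Let $\mathcal R$ be the ring of complex polynomials in the variables $q_{lj}$, for $1\le l\le s$ and $1\le j\le d$. Give $q_{lj}$ weight $j$. Write $q(u)$ for the point with coordinates $q_{lj}=P_l^{(j)}(u)$. The product and chain rules give

$$f^{(\nu)}(u)=\sum_{l=1}^s\sum_{k=0}^dT_{\nu lk}(q(u))\,p_l^{(k)}(u)\,e^{iP_l(u)}. \tag{8}$$

Here $T_{\nu lk}\in\mathcal R$ does not depend on $f$. It is homogeneous of weight $\nu-k$, and it is zero if $k>\nu$.

Consider the vectors $T_\nu=(T_{\nu lk})_{l,k}\in\mathcal R^{s(d+1)}$. By Hilbert's basis theorem, the submodule that they generate is generated by $T_0,\dots,T_{N-1}$ for some $N=N(s,d)$. Put $\nu=\max(N,r+1)$. Then

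$$T_\nu=\sum_{j<N}U_jT_j\qquad\text{for some }U_j\in\mathcal R.$$

In coordinate $(l,k)$, take the part of weight $\nu-k$ on both sides. This shows that the identity remains true when each $U_j$ is replaced by its part of weight $\nu-j$. We make this replacement. By (8),

$$f^{(\nu)}(u)=\sum_{j<N}U_j(q(u))\,f^{(j)}(u).$$

Markov's inequality for polynomials gives $|P_l^{(j)}|\le C\Lambda\le C\Lambda^j$ on $[0,1]$. By homogeneity, $|U_j(q(u))|\le C\Lambda^{\nu-j}$. Hence

$$\|f^{(\nu)}\|_\infty\le C\sum_{j<N}\Lambda^{\nu-j}\|f^{(j)}\|_\infty. \tag{9}$$

**Step 2: bounds that depend on the frequency.** Taylor expansion on an interval of length $\delta\le1$, followed by Markov's inequality, gives

$$\|f^{(j)}\|_\infty\le C\big(\delta^{-j}\|f\|_\infty+\delta^{\nu-j}\|f^{(\nu)}\|_\infty\big),\qquad j<\nu. \tag{10}$$

Insert (10) into (9) with $\delta=c/\Lambda$. For small $c$, the terms containing $\|f^{(\nu)}\|_\infty$ can be absorbed on the left. This yields $\|f^{(\nu)}\|_\infty\le C\Lambda^\nu\|f\|_\infty$. A second use of (10) gives

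$$\|f^{(r)}\|_\infty\le C\Lambda^r\|f\|_\infty. \tag{11}$$

By the case $r=1$, we have $|f|\ge\|f\|_\infty/2$ on an interval of length at least $c/\Lambda$. Thus $\|f\|_\infty\le C\Lambda^{1/2}\|f\|_2$, and

$$\|f\|_*\le C_1\Lambda^{3/2}\|f\|_2,\qquad C_1=C_1(s,d)\ge1. \tag{12}$$

**Step 3: an oscillatory integral.** Let $Q$ be a real polynomial of degree at most $d$ with $D=\|Q'\|_\infty\ge1$. We need the van der Corput bound

$$\sup_{0\le t\le1}\Big|\int_0^te^{iQ}\Big|\le C_2D^{-1/d},\qquad C_2=C_2(d)\ge1.$$

It is immediate for $d=1$. For $d\ge2$, Remez's inequality shows that the set $\{|Q'|\le D^{1/d}\}$ has measure at most $4D^{-1/d}$ in $[0,1]$. Its complement splits into $O(d)$ intervals on which $Q'$ is monotone. On each of them, integration by parts bounds the integral by $4D^{-1/d}$. This proves the bound.

One more integration by parts gives, for smooth $g$ and $\tilde g$,

$$\Big|\int_0^1g\,\overline{\tilde g}\,e^{iQ}\Big|\le C_2D^{-1/d}\,\|g\|_*\|\tilde g\|_*. \tag{13}$$

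**Step 4: grouping the phases.** Define

$$M_0=1,\qquad M_{k+1}=(2C_1^2C_2s^4M_k^3)^d.$$

Let $\Gamma_k$ be the graph on $\{1,\dots,s\}$ that joins $l$ and $l'$ when $\|P_l'-P_{l'}'\|_\infty\le M_k$. As $k$ increases, connected components can only merge. Hence $\Gamma_k$ and $\Gamma_{k+1}$ have the same components for some $k\le s-1$.

Fix this $k$, and let $S$ contain one index from each component. For $l\in S$, put

$$g_l=\sum_{l'\text{ in the component of }l}p_{l'}\,e^{i(P_{l'}-P_l)}.$$

Then $f=\sum_{l\in S}g_le^{iP_l}$ and $g_l\in\mathcal E_s(sM_k)$. By (12),

$$\|g_l\|_*\le C_1(sM_k)^{3/2}\|g_l\|_2. \tag{14}$$

Distinct $l,l'\in S$ lie in different components of $\Gamma_{k+1}$, so $\|P_l'-P_{l'}'\|_\infty>M_{k+1}$. By (13), (14) and the definition of $M_{k+1}$,

$$\Big|\int_0^1g_l\,\overline{g_{l'}}\,e^{i(P_l-P_{l'})}\Big|\le\frac1{2s}\|g_l\|_2\|g_{l'}\|_2.$$

Expanding the square gives

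$$\|f\|_2^2\ge\sum_{l\in S}\|g_l\|_2^2-\frac1{2s}\Big(\sum_{l\in S}\|g_l\|_2\Big)^2\ge\frac12\sum_{l\in S}\|g_l\|_2^2.$$

Since $M_k\le M_{s-1}$, which depends only on $s$ and $d$, this and (14) prove (5). In particular, $\|f\|_\infty\le C\|f\|_2$. Combining this with (11) proves (6). ∎

## Appendix B. Proof of Theorem 2

Put $\Lambda=1+\Omega h$. Let $u_1,\dots,u_k$ be the rescaled design points in $I_h$, and relabel the observations accordingly.

**Step 1: reduction to single chirps.** For a finite signed measure $\mu$ on $[0,1]$, define

$$F_P(t)=\int_{[0,t]}e^{iP}\,d\mu,\qquad \|\mu\|_{(\Lambda)}=\sup_{P\in\mathcal P(\Lambda)}\ \sup_{0\le t\le1}|F_P(t)|.$$

For smooth $g$, Fubini's theorem gives

$$\int_{[0,t]}g\,e^{iP}\,d\mu=g(t)F_P(t)-\int_0^tg'F_P. \tag{15}$$

Apply (15) to the terms of (5) and to the terms of the resulting expansion of $|f|^2$. For every $f\in\mathcal E_{4s}(\Lambda)$, we obtain

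$$\Big|\int f\,d\mu\Big|\le C\|f\|_2\,\|\mu\|_{(\Lambda)},\qquad \Big|\int|f|^2\,d\mu\Big|\le C\|f\|_2^2\,\|\mu\|_{(2\Lambda)}. \tag{16}$$

The set $\mathcal P(\Lambda)$ is a ball of radius $\Lambda$ in a $d$-dimensional space with norm $\|P'\|_\infty$. It therefore has a $1$-net $\mathcal N(\Lambda)$ with at most $(3\Lambda)^d$ elements. Write $e^{iP}=e^{i(P-P_0)}e^{iP_0}$, with $P_0$ a nearest point of the net. Then (15) gives

$$\|\mu\|_{(\Lambda)}\le2\max_{P_0\in\mathcal N(\Lambda)}\sup_t|F_{P_0}(t)|. \tag{17}$$

**Step 2: the errors.** Condition on the design, and let $\mu_\epsilon=\sum_{j\le k}\epsilon_j\delta_{u_j}$. The real and imaginary parts of $F_{P_0}$ are partial sums of independent sub-Gaussian variables. Doob's maximal inequality and (17) give

$$\Pr\{\|\mu_\epsilon\|_{(\Lambda)}>2w\}\le4(3\Lambda)^d\exp\{-w^2/(4k\sigma^2)\}.$$

Thus, with probability at least $1-e^{-y}$,

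$$\|\mu_\epsilon\|_{(\Lambda)}\le C\sigma\sqrt{k\{\log(2+\Omega h)+y\}}. \tag{18}$$

**Step 3: the design.** Let $\mu_0$ be $k^{-1}\sum_{j\le k}\delta_{u_j}$ minus Lebesgue measure. We claim that, with probability at least $1-n^{-4}$,

$$k\ge nh/2,\qquad \|\mu_0\|_{(2\Lambda)}\le C/\sqrt{\log n}. \tag{19}$$

Under (E), we have $|k-nh|\le1$. We use van der Corput's summation lemma (Titchmarsh, 1986, Lemma 4.8). It states that if $G$ is real, $G'$ is monotone and $|G'|\le2\pi\theta$ with $\theta<1$, then

$$\sum_{a<j\le b}e^{iG(j)}=\int_a^be^{iG}+O_\theta(1).$$

For $Q\in\mathcal P(2\Lambda)$, take $G(w)=Q((w/n-z)/h)$. On the window, for large $n$,

$$|G'|\le\frac{2\Lambda}{nh}\le2\kappa+\frac2{nh}\le\pi+\kappa<2\pi.$$

The function $G'$ has at most $d$ intervals of monotonicity. Consequently,

$$\sum_{u_j\le t}e^{iQ(u_j)}=nh\int_0^te^{iQ}+O(1)$$

uniformly in $Q$ and $t$. Hence $\|\mu_0\|_{(2\Lambda)}\le C/(nh)$, which gives (19).

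Under (R), Chernoff's bound gives $k\ge nh/2$ except with probability $e^{-(\log n)^2/8}$. Given $k$, the $u_j$ are independent and uniform. The set $\mathcal N(2\Lambda)\cup\{0\}$ has size polynomial in $n$. By Hoeffding's inequality, with conditional probability at least $1-n^{-5}$, the measure $\mu_0$ satisfies

$$|F_P(t)|\le w:=C\sqrt{(\log n)/k}$$

for all $P$ in that set and all $t\in\{0,1/n,\dots,1\}$. The case $P=0$ bounds the empirical mass of each grid cell by $2w+1/n$. Hence $|F_P(t)|\le3w+2/n$ for all $t\in[0,1]$. Now (17) gives (19).

For large $n$, (16) and (19) imply

$$\frac1k\sum_{j\le k}|f(u_j)|^2\ge\frac12\|f\|_2^2\qquad\text{for all }f\in\mathcal E_{4s}(\Lambda). \tag{20}$$

**Step 4: least squares.** Suppose that (18) and (19) hold. Take any $g\in\mathcal G_h$, and let $f$ be $\hat g_h-g$ as a function of $u$. The real part of a chirp is a sum of two chirps, so $f\in\mathcal E_{4s}(\Lambda)$. By the definition of $\hat g_h$,

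$$\sum_{j\le k}f(u_j)^2\le2\sum_{j\le k}f(u_j)(m-g)(x_j)+2\int f\,d\mu_\epsilon.$$

Bound the left side below by (20). Bound the first term on the right by (6) with $r=0$, and the second by (16) and (18). This gives

$$\|f\|_2\le C\left\{\sup_{I_h}|m-g|+\sigma\sqrt{\frac{\log(2+\Omega h)+y}{nh}}\right\}.$$

Since $\Lambda/h=W_h$, inequality (6) gives $|\hat g_h^{(r)}(x)-g^{(r)}(x)|\le CW_h^r\|f\|_2$. Add $|g^{(r)}(x)-m^{(r)}(x)|$ and take the infimum over $g$. The constants in this step depend only on $s$, $d$ and $r$. ∎

## Appendix C. Proof of Theorem 3

Write $v=b(h_*)$ and $L=\log(2+\Omega h_*)$. For large $n$ we have $h_*\le1$ and $L\le C\log n$, so (7) implies $h_*\to0$.

If $h\le n^{c-1}$, then

$$b(h)\le n^{-(1-c)\alpha}+n^{\beta_0-\beta+c\beta},\qquad \sigma\sqrt{\frac{\log(2+\Omega h)}{nh}}\ge\sigma\sqrt{\log2}\;n^{-c/2}.$$

For small $c$ and large $n$, such an $h$ cannot solve (7). Therefore, uniformly in $\lambda$ and $\Omega$,

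$$h_*\to0,\qquad nh_*\ge n^c,\qquad v\to0,\qquad v\ge cn^{-1/2}. \tag{21}$$

**Approximation.** We show that, for $m\in\mathcal M$ and large $n$,

$$B(h)\le C\{b(h)+1/n\}\qquad\text{whenever }b(h)\le1/2. \tag{22}$$

Let $p_l$ and $Q_l$ be the Taylor polynomials of $a_l$ and $\phi_l$ at $x$, of degrees $\underline\alpha$ and $\underline\beta$. Both degrees lie between $r$ and $d$. On $I_h$,

$$|a_l-p_l|\le h^\alpha,\qquad|\phi_l-Q_l|\le\lambda h^\beta,\qquad|\phi_l'-Q_l'|\le\lambda h^{\beta-1}.$$

Thus $g_0=\sum_lp_l\cos Q_l$ satisfies $\sup_{I_h}|m-g_0|\le s\,b(h)$ and $g_0^{(r)}(x)=m^{(r)}(x)$. In the variable $u$, its phases have derivatives bounded by $\Omega h+1/2$.

Absorb the constant term of each phase into a complex amplitude, and round the other coefficients to $n^{-1}\mathbb Z$. Each phase changes by at most $d/n$, and its derivative by at most $d^2/n\le1/2$. The result is a function $g\in\mathcal G_h$ with $\sup_{I_h}|g-g_0|\le2sd/n$. By (6), $|(g-g_0)^{(r)}(x)|\le CW_h^r/n$. This proves (22).

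**Upper bound.** Interpolation between the bounds in (2), together with $\lambda\le\Omega$, gives $\|a_l^{(j)}\|_\infty\le C$ and $\|\phi_l^{(j)}\|_\infty\le C\Omega$ for $1\le j\le r$. Hence $|m^{(r)}(x)|\le C\Omega^r$. For large $n$, truncation therefore cannot increase the error, and the absolute error $Z$ after truncation is at most $2n\Omega^r$.

By Theorem 2, (21) and (22),

$$\Pr\{Z>C\rho_n\sqrt{1+y}\}\le e^{-y}+n^{-4},\qquad y\ge0.$$

Integration gives $EZ^2\le C\rho_n^2+4\Omega^{2r}n^{-2}\le C\rho_n^2$.

**Lower bound.** We compare $m=0$ with a mixture of alternatives, following the approach to nonconvex classes of Cai and Low (2004). Write $h=h_*$ and $\delta=c_0v$, where $c_0$ is a small constant.

Let $\chi$ be a fixed smooth function supported in $[-1,1]$, with $|\chi|\le1$. We first show that

$$G(t)=\delta\,\chi\Big(\frac{t-x}h\Big)\cos\{\omega(t-x)+\theta\} \tag{23}$$

belongs to $\mathcal M$ whenever $|\omega|\le\Omega/2$.

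If $h^\alpha\ge v/2$, one component suffices. Its amplitude has Hölder constant at most $C\delta h^{-\alpha}\le1$, and its phase is linear.

Otherwise $\lambda h^\beta\ge v/2$, and we use two components that almost cancel. Put

$$A(t)=\omega(t-x)+\theta+\frac\pi2,\qquad \zeta(t)=\arcsin\Big\{\frac\delta2\,\chi\Big(\frac{t-x}h\Big)\Big\}.$$

Then $G=\cos(A-\zeta)-\cos(A+\zeta)$. For small $c_0$,

$$[A\pm\zeta]_\beta\le C\delta h^{-\beta}\le\lambda,\qquad \|\zeta'\|_\infty\le C\delta/h\le2Cc_0\lambda h^{\beta-1}\le\Omega/2.$$

So $G\in\mathcal M$ in this case too. This is the only use of $s\ge2$.

Fix a smooth $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi=1$ near zero. Define alternatives $G_1,\dots,G_M$ of the form (23) as follows.

- If $\Omega h\le4$, take $M=1$, $\chi(u)=u^r\psi(u)$ and $\omega=\theta=0$.
- If $\Omega h>4$, take $M=\lfloor\Omega h/4\rfloor$, $\chi=\psi$, $\theta=-r\pi/2$ and $\omega_k=\Omega/4+k/h$.

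The derivative $G_k^{(r)}(x)$ equals $r!\,\delta h^{-r}$ in the first case and $\delta\omega_k^r$ in the second. Thus

$$\min_kG_k^{(r)}(x)\ge c\,c_0\rho_n. \tag{24}$$

Let $J_{kk'}$ be $\sum_jG_k(x_j)G_{k'}(x_j)$ under (E), and $n\int_0^1G_kG_{k'}$ under (R). We claim that

$$|J_{kk'}|\le\frac{C\delta^2nh}{1+|k-k'|}=\frac{Cc_0^2\sigma^2L}{1+|k-k'|}. \tag{25}$$

For $k=k'$, this follows from the length of the support. For $k\ne k'$, the product $G_kG_{k'}$ is a sum of two cosines multiplied by an envelope whose supremum and total variation are $O(\delta^2)$. Both frequencies lie between $|k-k'|/h$ and $\Omega$ in absolute value. Under (R), integration by parts gives (25). Under (E), use summation by parts and the bound $|\sum_{a<j\le b}e^{i\omega j/n}|\le\pi n/|\omega|$, valid for $0<|\omega|\le\pi n$.

Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the alternatives against $m=0$. Then

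$$E_0\mathcal L^2=\frac1{M^2}\sum_{k,k'}E\exp\Big\{\sigma^{-2}\sum_jG_k(x_j)G_{k'}(x_j)\Big\},$$

where the expectation on the right is over the design. Under (E), each term equals $\exp(J_{kk'}/\sigma^2)$. Under (R), the inequality $e^w\le1+w+w^2$ for $|w|\le1$ bounds each term by

$$\exp\{J_{kk'}/\sigma^2+2nh\delta^4/\sigma^4\}.$$

By (21), $nh\delta^4/\sigma^4=c_0^4L^2/(nh)\to0$.

We have $L\le\log(4M+6)\le4\log(1+M)$. We may therefore choose $c_0$ so that the quantity $Cc_0^2L$ in (25) is at most $\frac12\log(1+M)$. Using $e^{wa}\le1+we^a$ for $0\le w\le1$, we obtain, for large $n$,

$$E_0\mathcal L^2\le2\Big\{1+\frac{2\sqrt{1+M}\,(1+\log M)}M\Big\}\le C.$$

Suppose that $T$ has root mean square error at most $R$ throughout $\mathcal M$. By (24), its mean under the mixture is at least $c\,c_0\rho_n-R$. Since $0\in\mathcal M$, the Cauchy–Schwarz inequality bounds the same mean by $R(E_0\mathcal L^2)^{1/2}\le CR$. Hence $R\ge c\rho_n$. ∎

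## Appendix D. Proofs of Corollary 4 and Theorem 5

**Corollary 4.** If $\Omega h_*\ge n^\eta$, then $\log(2+\Omega h_*)\asymp\log n$, so $b(h_*)/V(h_*)\asymp1$. The function $h^{-1/2}b(h)/V(h)$ is increasing, and $b(\tilde h)/V(\tilde h)=1$. Hence $h_*\asymp\tilde h$ and $\rho_n\asymp\tilde\rho_n$.

Solving $b(\tilde h)=V(\tilde h)$ gives

$$\tilde h\asymp\min\left\{\Big(\frac{\log n}n\Big)^{\frac1{2\alpha+1}},\ \Big(\frac{\log n}{n\lambda^2}\Big)^{\frac1{2\beta+1}}\right\},$$

where the second entry is infinite if $\lambda=0$. Substitute this into $\tilde\rho_n$, use $W_{\tilde h}\asymp\Omega$, and apply Theorem 3. ∎

**Theorem 5.** For large $n$, we have $\log(2+\Omega h)\le(\kappa+2)\log n$ under either design. Apply Theorem 2 with $y=4\log n$ to each $h\in H$. With probability at least $1-n^{-3}$,

$$|\hat m_h^{(r)}(x)-m^{(r)}(x)|\le\tau(h)\qquad\text{for all }h\in H\text{ with }h\le\bar h.$$

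Since $\tau$ is decreasing, $\bar h$ then satisfies the condition that defines $\hat h$. Thus $\hat h\ge\bar h$ and

$$|\hat m_{\hat h}^{(r)}(x)-\hat m_{\bar h}^{(r)}(x)|\le2\tau(\bar h).$$

The triangle inequality proves (i).

For (ii), the argument for (21) applies equally to $\tilde h$ and $b(\tilde h)$. If $h\le c_1\tilde h$ for a small constant $c_1$, then (22) gives

$$B(h)\le CV(\tilde h)\le C\sqrt{c_1}\,V(h)\le V(h).$$

For large $n$, we can therefore apply (i) with some $\bar h\in H\cap[c_1\tilde h/2,\,c_1\tilde h]$. The mean square error after truncation is at most

$$9\tau(\bar h)^2+4\Omega^{2r}/n\le C\tilde\rho_n^2.$$

The last assertion follows from the relation $\rho_n\asymp\tilde\rho_n$ proved above. ∎

## Appendix E. Proof of Theorem 6

Let $R$ be the largest root mean square error of $T$ over $\mathcal M$, and put

$$\hat w(\omega)=\sum_{j=1}^nw_je^{i\omega(x_j-x)}.$$

The class contains $\pm\cos\{\omega(t-x)+\theta\}$ for all $|\omega|\le\Omega$ and all $\theta$. Subtracting the biases for the two signs removes $w_0$. Maximizing over $\theta$ then gives

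$$|\hat w(\omega)-(i\omega)^r|\le R,\qquad|\omega|\le\Omega.$$

The variance of $T$ is $\sigma^2\sum_{j\ge1}w_j^2\le R^2$. By Parseval's identity,

$$\int_{-\Omega}^{\Omega}|\hat w|^2\le\int_{-\pi n}^{\pi n}|\hat w|^2=2\pi n\sum_{j\ge1}w_j^2\le\frac{2\pi nR^2}{\sigma^2}.$$

The triangle inequality in $L^2$ of the uniform distribution on $[-\Omega,\Omega]$ now yields

$$\frac{\Omega^r}{\sqrt{2r+1}}\le R+\frac R\sigma\sqrt{\frac{\pi n}\Omega},$$

which is the stated bound. ∎
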